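\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumitem}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Orthogonality-Promoting Distance Metric Learning:\\ Tight Balancedness Bounds and the Threshold for Class Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonality-promoting regularization is used in distance metric learning to keep infrequent classes apart. Xie, Wu, Zhu and Xing (2018) explained this effect by bounding the imbalance factor, the ratio of the largest to the smallest learned distance between class means. Their theorem has three limitations. First, it needs strong regularization, a large margin and very little noise. Second, the bound is exponential in the log-determinant regularizer and becomes infinite when the von Neumann regularizer reaches one. Third, it covers neither the squared Frobenius norm nor the convex regularizers. We remove these limitations by (1) proving a bound for all three nonconvex regularizers that grows at most linearly in the regularizer, and needs the regularization parameter and the margin only to be large compared with the noise; (2) showing that its dependence on the regularizer and on the class frequencies is asymptotically exact, constants included, which determines the noise level at which two classes can merge; (3) proving bounds for the three convex regularizers that do not involve the class frequencies. We also show that the earlier statement needs two corrections when noise is present.
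\end{abstract}

\section{Introduction}

Distance metric learning (DML)~\cite{xing,weinberger,davis} uses labeled pairs of examples to fit a distance that is small within classes and large between them. A standard choice is $\|\mb{Ax}-\mb{Ay}\|_2^2$, where the $R$ rows of $\mb A\in\mathbb R^{R\times D}$ are called projection vectors. When class frequencies are skewed, the training loss hardly notices two infrequent classes being mapped to the same place. Orthogonality-promoting regularization (OPR) counters this with a penalty $\Omega(\mb A)$ that pulls $\mb{AA}^\top$ toward the identity. The usual penalties are the squared Frobenius norm (SFN), the von Neumann divergence (VND) and the log-determinant divergence (LDD).

Xie, Wu, Zhu and Xing~\cite{source} measured the effect of OPR by the \textit{imbalance factor} $\eta$, the ratio of the largest to the smallest learned distance between class means. Let $C$ be the same ratio for the squared Euclidean distance. Their main theorem states that $\eta\le 4Ce^{\Omega}$ for LDD, and $\eta\le Cg(\Omega)$ for VND with a function $g$ that diverges at $\Omega=1$.

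Their analysis leaves three questions. First, is balancedness guaranteed for ordinary hyperparameters? Their proof makes the margin so large that the hinge loss is linear on the class means, and the regularization so strong that $\mb{AA}^\top$ is already close to the identity. Second, what is the true dependence on $\Omega$, on the noise and on the class frequencies? No lower bound is given. Third, what happens for the other regularizers? They state that no such bound can be derived for SFN, and they leave their convex regularizers to future work.

We answer these questions with the following contributions:
\begin{itemize}[leftmargin=*]
\item We prove two-sided bounds on every between-class distance, for SFN, VND and LDD and for all values of the hyperparameters. When the margin is at least the smallest squared distance between class means and the denominator below is positive, they give
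\[
\eta\le \frac{C\,\psi(\Omega)}{1-s-4\zeta},\qquad \psi(\Omega)\le 1+\sqrt{2\Omega}+\Omega .
\]
Here $s$ compares the noise with the frequency-weighted separation of the classes, and $\zeta$ compares it with the margin and the regularization parameter.
\item We show that $C\psi(\Omega)/(1-s)$ is the exact worst case as $\zeta\to0$, and that two classes can merge for every $s>1$. If the rarest class has probability $p_{\min}$, the tolerable noise variance is of order $p_{\min}^2$ for general margins and $p_{\min}$ for large margins.
\item We bound $\eta$ for the three convex regularizers of~\cite{source}, uniformly over margins and class frequencies.
\end{itemize}

\section{Related Works}

\subsection{Distance Metric Learning and Class Imbalance}
Cao et al.~\cite{cao} and Verma and Branson~\cite{verma} bound the generalization error of Mahalanobis metrics. Gautheron et al.~\cite{gautheron} adapt metric learning to imbalanced data. These works concern an average loss, and not the distance between a given pair of classes. Zhang and Yeung~\cite{zhang} and Yu et al.~\cite{yu} protect the closest pair of classes by changing the objective to a worst-case one. Fang et al.~\cite{fang} identify minority collapse, in which the representations of rare classes merge. Nguyen et al.~\cite{nguyen} give a non-asymptotic sufficient condition for it in contrastive learning. In these last two works the features are free variables, so the input noise plays no role. For a linear map with a limited number of rows, noise directions compete with the directions that separate rare classes.

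That competition is understood for spectral clustering of mixtures. Achlioptas and McSherry~\cite{am} show that spectral projection keeps two components apart when their squared separation is a large enough multiple of $\sigma^2(1/p_j+1/p_k)$, and that this order is necessary. Here $\sigma^2$ is the largest directional variance and $p_j,p_k$ are the mixing weights. Our large-margin condition has the same form. We borrow their idea of controlling the lost part of a mean by the scatter in the discarded directions. With a hinge loss, however, the minimizer is not the spectral projection of a fixed matrix, and the threshold has a different order.

\subsection{Orthogonality-Promoting Regularization}
Kulis et al.~\cite{kulis} use Bregman matrix divergences (BMDs) for low-rank kernel learning. Xie et al.~\cite{xienear} use them to promote orthogonality. The closest work to ours is Theorem~1 of~\cite{source}, which to our knowledge is the only earlier bound on the imbalance factor of these methods. We take from it the model, the imbalance factor, and the strategy of comparing the minimizer with a matrix whose penalty is no larger. The comparison in~\cite{source} replaces the whole row space and ends with a bound on a condition number. Ours exchanges a single direction in a way that decreases no distance between class means when $R$ is at least the dimension of their affine span. This is why it works for every margin.

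\section{Preliminaries}
Vector norms are Euclidean, $\|\cdot\|_{op}$ is the operator norm, and $(t)_+=\max(t,0)$.

\paragraph{Distance Metric Learning}
There are $K\ge2$ classes in $\mathbb R^D$. Class $k$ has probability $p_k>0$, mean $\bs\mu_k$ and finite covariance $\bs\Sigma_k$. The means are distinct, and $\bs\mu_{jk}=\bs\mu_j-\bs\mu_k$. As in~\cite{source}, a dissimilar pair comes from the classes $\{j,k\}$ with probability
\[
\pi_{jk}=2p_jp_k/Z,\qquad Z=1-\textstyle\sum_l p_l^2 .
\]
A similar pair comes from class $k$ with probability $q_k$. Given their classes, the two examples are independent. Our upper bounds allow any $q$. Our examples use $q_k=p_k^2/\sum_lp_l^2$, which results from conditioning two independent examples on having the same label.

Let $\mb z$ be the difference of a dissimilar pair, and let $\mb S=2\sum_kq_k\bs\Sigma_k$ be the second moment of the difference of a similar pair. For a margin $\tau>0$, a regularization parameter $\gamma>0$ and $1\le R\le D$, the expected objective of~\cite{source} is
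\begin{equation}\label{eq:F}
F(\mb A)=\tr(\mb{ASA}^\top)+\E\,(\tau-\|\mb{Az}\|^2)_++\gamma\,\Omega(\mb A).
\end{equation}
Throughout, $\mb A^*$ is any global minimizer of $F$, and $\lambda_1\ge\dots\ge\lambda_R$ are the eigenvalues of $\mb A^*\mb A^{*\top}$. We put $\bar\lambda=\max(1,\lambda_1)$.

\paragraph{Orthogonality-Promoting Regularization}
The BMD regularizers have the form $\Omega(\mb A)=\tr\, h(\mb{AA}^\top)$, with
\[
h_{sfn}(t)=(t-1)^2,\qquad h_{vnd}(t)=t\log t-t+1,\qquad h_{ldd}(t)=t-\log t-1 .
\]
At $t=0$ we take the limiting value. Each $h$ is strictly convex, has minimum $h(1)=0$ and tends to infinity with $t$, so minimizers exist. Each also satisfies
\begin{equation}\label{eq:h}
h'(t)\le t-1\quad(0<t\le1),\qquad h'(t)\ge 1-1/t\quad(t\ge1).
\end{equation}
Let $\psi:[0,\infty)\to[1,\infty)$ be the inverse of $h$ on $[1,\infty)$. Then $\psi_{sfn}(\omega)=1+\sqrt\omega$, while $\psi_{vnd}(\omega)\sim\omega/\log\omega$ and $\psi_{ldd}(\omega)\sim\omega$ as $\omega\to\infty$. In all three cases
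\begin{equation}\label{eq:psi}
\psi(\omega)\le1+\sqrt{2\omega}+\omega\le \tfrac32+2\omega .
\end{equation}
Indeed, Eq.(\ref{eq:h}) gives $h\ge h_{ldd}$ on $[1,\infty)$, and $h_{ldd}(1+x+x^2/2)\ge x^2/2$ for $x\ge0$.

\paragraph{Imbalance Factor}
Let $d_{jk}=\|\mb A^*\bs\mu_{jk}\|^2$. The imbalance factor is $\eta=\max_{j\ne k}d_{jk}/\min_{j\ne k}d_{jk}$, with $\eta=\infty$ if some $d_{jk}$ vanishes. Let $B_0=\max_{j\ne k}\|\bs\mu_{jk}\|$, $\Delta=\min_{j\ne k}\|\bs\mu_{jk}\|$ and $C=B_0^2/\Delta^2$. With $\bar{\bs\mu}=\sum_kp_k\bs\mu_k$, the between-class scatter is
\begin{equation}\label{eq:B}
\mb B=\sum_{j<k}\pi_{jk}\bs\mu_{jk}\bs\mu_{jk}^\top=\frac2Z\sum_kp_k(\bs\mu_k-\bar{\bs\mu})(\bs\mu_k-\bar{\bs\mu})^\top .
\end{equation}
Its eigenvalues are $\beta_1\ge\beta_2\ge\cdots$, with $\beta_i=0$ for $i>D$.\footnote{These are the ``feature values'' of~\cite{source}, in the decreasing order used in its proofs.} Its rank is at most $K-1$ and its trace is at most $B_0^2$.

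\section{Theoretical Analysis}
We first give the upper bound, then the matching examples, and then the bound for the convex regularizers. The proofs are in the appendices.

\subsection{Analysis of Balancedness}
Let $\sigma^2=\max_k\|\bs\Sigma_k\|_{op}$. Let $\sigma_R^2$ be the maximum over $k$ of the sum of the $R$ largest eigenvalues of $\bs\Sigma_k$, so that $\sigma^2\le\sigma_R^2\le R\sigma^2$. Define
\[
\kappa=4\sigma^2+\beta_{R+1},\qquad \zeta=\sqrt{\frac{4\sigma_R^2}{\tau}+\frac\kappa\gamma}.
\]
The term $\beta_{R+1}$ vanishes when $R\ge\mathrm{rank}(\mb B)$, and in particular when $R\ge K-1$. Put $\ell_{jk}=\min(\tau,\|\bs\mu_{jk}\|^2)$ and $\pi^*_{jk}=\pi_{jk}/(p_j+p_k)$. We define two \textit{noise ratios}:
\[
s=\max_{j\ne k}\frac{\kappa}{\pi_{jk}\,\ell_{jk}},\qquad s_*=\max_{j\ne k}\frac{\kappa}{\pi^*_{jk}\|\bs\mu_{jk}\|^2}\le s .
\]

\begin{theorem}\label{thm:main}
For the SFN, VND and LDD regularizers, all $\gamma,\tau>0$ and all $1\le R\le D$, the following hold.
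\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every pair of classes satisfies $d_{jk}\le\bar\lambda\|\bs\mu_{jk}\|^2$, where
\[
\bar\lambda\le\psi(\Omega(\mb A^*)),\qquad \bar\lambda\le1+\tau/\gamma,\qquad h'(\bar\lambda)\le(\beta_1+2\sigma^2)/\gamma .
\]
\item Every pair of classes satisfies $d_{jk}\ge(1-4\zeta)\,\ell_{jk}-\kappa/\pi_{jk}$. Hence, if $s+4\zeta<1$,
\begin{equation}\label{eq:main}
\eta\le\max\Big(1,\frac{\Delta^2}{\tau}\Big)\,\frac{C\,\psi(\Omega(\mb A^*))}{1-s-4\zeta},
\end{equation}
and $\psi(\Omega(\mb A^*))$ may be replaced by $\bar\lambda$.
\item If $\tau\ge4\bar\lambda B_0^2$, then (b) holds with $\pi^*_{jk}$ and $s_*$ in place of $\pi_{jk}$ and $s$. This large-margin condition is met whenever $\gamma\ge2\beta_1+4\sigma^2$ and $\tau\ge8B_0^2$.
\end{enumerate}
\end{theorem}

To read the theorem, suppose that $R\ge\mathrm{rank}(\mb B)$ and $\tau\ge\Delta^2$. Without noise, it gives
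\[
\eta\le C\min\{\psi(\Omega(\mb A^*)),\,1+\tau/\gamma\}
\]
for every $\gamma>0$ and all class frequencies. With noise, the frequencies enter Eq.(\ref{eq:main}) through the noise ratios, which satisfy
\[
s\le\frac{2\sigma^2}{p_{\min}^2\Delta^2},\qquad s_*\le\frac{4\sigma^2}{p_{\min}\Delta^2}.
\]
Only finite covariances are assumed. The theorem therefore also applies to the empirical distribution of a training set, with all pairs formed with replacement.

\paragraph{Comparison with the earlier bound}
Theorem~1 of~\cite{source} assumes that $R\ge K-1$, that $\mb A^*$ has full rank, that $\gamma$ and $\tau$ are sufficiently large, and that $\xi=\max_k\E_k\|\mb x-\bs\mu_k\|$ satisfies
\begin{equation}\label{eq:old}
\xi\le\frac14\Big(\sqrt{B_0^2+\lambda_{K-1}\beta_{K-1}/(2\textstyle\sum_i\lambda_i)}-B_0\Big),
\end{equation}
where $\E_k$ is the expectation over class $k$. It concludes that $\eta\le4Ce^{\Omega(\mb A^*)}$ for LDD and $\eta\le Cg(\Omega(\mb A^*))$ for VND. For $\omega<1$, the value $g(\omega)$ is the solution $c\ge1$ of $c^{1/(c+1)}(1+1/c)=2-\omega$.

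This statement needs two corrections (Appendix~\ref{sec:counter}). The first moment $\xi$ does not suffice, since Eq.(\ref{eq:old}) allows $\eta=\infty$. Also, the VND bound fails for arbitrarily small bounded noise, so some noise-dependent factor is unavoidable. We therefore compare with the second-moment form of Eq.(\ref{eq:old}).

\begin{corollary}\label{cor:old}
Suppose that $R\ge K-1$, $\gamma\ge3B_0^2$ and $\tau\ge8B_0^2$, and that Eq.(\ref{eq:old}) holds with $\xi$ replaced by $\xi_2=\max_k\sqrt{\tr\bs\Sigma_k}$. Then $s_*\le1/(64(K-1)^3)$ and, for all three regularizers,
\[
\eta\le2C\psi(\Omega(\mb A^*))\le C\,(3+4\Omega(\mb A^*)).
\]
\end{corollary}

Thus the exponential LDD bound becomes linear, and SFN obeys a bound of the same kind. For VND, $\psi$ is finite everywhere and $\psi(1)=e$, whereas $g$ diverges at $1$. The threshold $s_*=1$ corresponds to a variance at least $64(K-1)^3$ times larger than Eq.(\ref{eq:old}) allows. It also involves the variance in one direction, instead of the total variance.

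\subsection{Analysis of Tightness}
A \textit{problem} consists of the classes together with $R$, $\gamma$ and $\tau$.

\begin{theorem}\label{thm:tight}
Fix one of the three regularizers and a number $\omega>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $C\ge1$, there is a sequence of four-class problems with $\tau\ge\Delta^2$ and $s=\zeta=0$ such that $\Omega(\mb A^*)\to\omega$ and $\eta\to C\psi(\omega)$.
\item For every $C\ge400$ and $s_0>0$, there is a sequence of problems with bounded noise, $R=K-1$, $\tau\ge\Delta^2$ and $s=s_0$ such that $\zeta\to0$, $\Omega(\mb A^*)\to\omega$ and
\[
\eta\to\frac{C\psi(\omega)}{1-s_0}\quad\text{if }s_0<1,\qquad\qquad \eta=\infty\quad\text{if }s_0>1 .
\]
There is also such a sequence with $\tau\ge4\bar\lambda B_0^2$ and with $s_*=s_0$ in place of $s=s_0$.
\item The remaining terms of Theorem~\ref{thm:main} cannot be dropped:
\begin{enumerate}[label=(\roman*)]
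\item there are large-margin problems with $\sigma=0$, $R=K-2$, $s_*=1$, $\zeta\to0$ and $\eta=\infty$;
\item for every $C\ge1$ and every value of $\tau/\Delta^2$ in $(0,1)$, some problem has a minimizer that attains equality in Eq.(\ref{eq:main});
\item there are problems with $R\ge K-1$, $\tau=\Delta^2$, $s\to0$, $\zeta\to2$ and $\eta=\infty$.
\end{enumerate}
\end{enumerate}
Except in (c)(ii), the conclusions hold for every global minimizer.
\end{theorem}

This theorem has two implications. First, the function $\psi(\omega)/(1-s)$ cannot be lowered in a bound that holds for all $K$ and $D$, and $s=1$ is the exact worst-case threshold for class collapse as $\zeta\to0$. Second, the gap between $s$ and $s_*$ is real. With a large margin, every pair that contains one of two rare classes helps to keep them apart. With a moderate margin, the other pairs may already have zero loss, and only the rare pair itself helps. We do not claim that the form of the term $4\zeta$ is optimal.

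\subsection{Analysis of the Convex Regularizers}
The convex formulation of~\cite{source} minimizes
\begin{equation}\label{eq:cvx}
\tr(\mb{SM})+\E\,(\tau-\mb z^\top\mb{Mz})_++\gamma\,\tr\,\widehat h(\mb M)
\end{equation}
over $D\times D$ matrices $\mb M\succeq0$. Up to additive constants, its three regularizers are listed below, where $0<\epsilon<1/e$. We also list the inverse $\varphi$ of $\widehat h'$, which we set to $+\infty$ above the range of $\widehat h'$.
\begin{center}
\begin{tabular}{lll}
\hline
Regularizer & $\widehat h(t)$ & $\varphi(x)$\\
\hline
Convex SFN & $(t-1)^2+t$ & $(1+x)/2$\\
Convex VND & $(t+\epsilon)\log(t+\epsilon)$ & $e^{x-1}-\epsilon$\\
Convex LDD & $t\log(1/\epsilon)-\log(t+\epsilon)$ & $(\log(1/\epsilon)-x)^{-1}-\epsilon$\\
\hline
\end{tabular}
\end{center}
In each case $\widehat h'(0)<0$.

\begin{theorem}\label{thm:cvx}
Let $\mb M^*$ minimize Eq.(\ref{eq:cvx}), and define $\eta$ from $d_{jk}=\bs\mu_{jk}^\top\mb M^*\bs\mu_{jk}$. If $\gamma>2\sigma^2/|\widehat h'(0)|$, then for every margin and all class frequencies,
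\[
\eta\le C\,\frac{\varphi\big((B_0^2+2\sigma^2)/\gamma\big)}{\varphi(-2\sigma^2/\gamma)} .
\]
The numerator may be replaced by the largest $t$ with $\widehat h(t)+(D-1)\min\widehat h\le\tr\,\widehat h(\mb M^*)$.
\end{theorem}

This bound decreases to $C$ as $\gamma$ grows. No noise ratio appears, because there is no rank constraint that forces a direction to be discarded. The price is compactness: under the stated condition, $\mb M^*$ has full rank.

\section{Conclusions}
We have determined how the imbalance factor of orthogonality-promoting DML depends, in the worst case, on the regularizer and on the noise ratio. When the margin is at least $\Delta^2$ and $\zeta$ is negligible, the answer is $C\psi(\Omega)/(1-s)$ for SFN, VND and LDD alike, and classes can merge once $s>1$. The convex regularizers are balanced for all class frequencies. Our results concern global minimizers. The behavior of local minimizers and the best dependence on $\zeta$ remain open.

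\appendix

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Proof Sketch}
We state four lemmas here, prove them in the next subsections, and combine them in Section~\ref{sec:combine}. Write $\mb M=\mb A^{*\top}\mb A^*=\sum_{i=1}^R\lambda_i\mb v_i\mb v_i^\top$ with orthonormal $\mb v_i$. We will use
\begin{equation}\label{eq:moments}
\mb S\preceq2\sigma^2\mb I,\qquad \E\,\mb{zz}^\top=\mb B+\sum_{j<k}\pi_{jk}(\bs\Sigma_j+\bs\Sigma_k)\preceq\mb B+2\sigma^2\mb I .
\end{equation}

The first lemma shows that only noise can push an eigenvalue below one. This is why the largest eigenvalue, and not the condition number, governs $\eta$.

\begin{lemma}\label{lem:spec}
We have $\lambda_R\ge1-2\sigma^2/\gamma$, $\ \sum_i(\lambda_i-1)_+\le\tau/\gamma$ and $\gamma h'(\bar\lambda)\le\beta_1+2\sigma^2$.
\end{lemma}

It remains to control the part of $\bs\mu_{jk}$ that lies in the kernel of $\mb A^*$. Let $\E_{jk}$ be the expectation over dissimilar pairs from the classes $j$ and $k$. Appending a row $\mb u^\top$ to $\mb A^*$ would lower their hinge loss by
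\[
G_{jk}(\mb u)=\E_{jk}\min\big\{(\tau-\|\mb A^*\mb z\|^2)_+,\ (\mb u^\top\mb z)^2\big\}\ge0 .
\]
The second lemma shows that another row can then be deleted cheaply, so the total gain must be small.

\begin{lemma}\label{lem:exchange}
If $\zeta<1$ and $\mb u$ is a unit vector in $\ker\mb A^*$, then $\sum_{j<k}\pi_{jk}G_{jk}(\mb u)\le\kappa/(1-\zeta^2)$.
\end{lemma}

The third lemma turns this into a statement about the class means.

\begin{lemma}\label{lem:means}
Let $\zeta<1/4$, let $\mb u$ be a unit vector in $\ker\mb A^*$, and let $0\le m_{jk}\le(\mb u^\top\bs\mu_{jk})^2$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $d_{jk}+m_{jk}\le\ell_{jk}$ and $\tau\le4\ell_{jk}$, then $m_{jk}\le\kappa/\pi_{jk}+(2\zeta+5\zeta^2)\ell_{jk}$.
\item If $4(d_{jk}+m_{jk})\le\tau$ for all class pairs in a set $\mc P$, then $(1-3\zeta)\sum_{\{j,k\}\in\mc P}\pi_{jk}m_{jk}\le\kappa$.
\end{enumerate}
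\end{lemma}

The last lemma relates the scatter to a single pair of classes.

\begin{lemma}\label{lem:scatter}
For all $j\ne k$ and all $\mb u$, we have $\mb u^\top\mb{Bu}\ge\pi^*_{jk}(\mb u^\top\bs\mu_{jk})^2$. Moreover, $\beta_{K-1}\le\pi^*_{jk}\|\bs\mu_{jk}\|^2$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:spec}}
\begin{proof}
We keep the vectors $\mb v_i$ fixed and perturb the eigenvalues. No such change can decrease $F$.

Suppose that $\lambda_R<1$, and raise it by $t\in(0,1-\lambda_R)$. The hinge term does not increase, and the first term of $F$ increases by at most $2\sigma^2t$. By convexity and Eq.(\ref{eq:h}),
\[
0\le2\sigma^2t+\gamma\big(h(\lambda_R+t)-h(\lambda_R)\big)\le t\big(2\sigma^2+\gamma(\lambda_R+t-1)\big).
\]
Dividing by $t$ and letting $t\to0$ gives the first claim.

Next, multiply every $\lambda_i>1$ by $1-t$. The new matrix lies between $(1-t)\mb M$ and $\mb M$, so the first term of $F$ does not increase. The hinge term increases by at most $t\tau$, because $(\tau-(1-t)x)_+-(\tau-x)_+\le t\tau$ for all $x\ge0$. Letting $t\to0$ gives $\gamma\sum_{\lambda_i>1}\lambda_ih'(\lambda_i)\le\tau$. The second claim follows from $\lambda h'(\lambda)\ge\lambda-1$ for $\lambda\ge1$.

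The third claim is trivial if $\lambda_1\le1$. Otherwise, lower $\lambda_1$ by $t$. The first term does not increase, and the hinge term increases by at most $t\,\E(\mb v_1^\top\mb z)^2\le t(\beta_1+2\sigma^2)$. Let $t\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exchange}}
\begin{proof}
Let $\widetilde{\mb A}\in\mathbb R^{(R+1)\times D}$ be $\mb A^*$ with the row $\mb u^\top$ appended. Since $\mb A^*\mb u=0$, the eigenvalues of $\widetilde{\mb A}\widetilde{\mb A}^\top$ are $\lambda_1,\dots,\lambda_R$ and $1$.

Let $\mc W$ be the span of $R$ leading eigenvectors of $\mb B$. The space $\widetilde{\mb A}\mc W$ has dimension at most $R$, so some unit vector $\mb b\in\mathbb R^{R+1}$ is orthogonal to it. Take an orthogonal matrix $\mb O$ with last row $\mb b^\top$, and write
\[
\mb O\widetilde{\mb A}=\begin{pmatrix}\mb A'\\ \mb a^\top\end{pmatrix},\qquad\mb A'\in\mathbb R^{R\times D}.
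\]
Then $\mb a=\widetilde{\mb A}^\top\mb b$ is orthogonal to $\mc W$, and
\begin{equation}\label{eq:swap}
\mb A'^\top\mb A'=\mb M+\mb{uu}^\top-\mb{aa}^\top .
\end{equation}

We first compare the penalties. After rotating the first $R$ rows of $\mb O$, we may assume that $\mb A'\mb A'^\top$ is diagonal. The diagonal of $\mb O\widetilde{\mb A}\widetilde{\mb A}^\top\mb O^\top$ then consists of the eigenvalues of $\mb A'\mb A'^\top$ and $\|\mb a\|^2$. The diagonal of a symmetric matrix is the image of its eigenvalue vector under a doubly stochastic matrix. Jensen's inequality therefore gives
\[
\Omega(\mb A')+h(\|\mb a\|^2)\le\Omega(\mb A^*)+h(1)=\Omega(\mb A^*).
\]

We next compare the losses. By Eq.(\ref{eq:swap}), the first term of $F$ increases by at most $\mb u^\top\mb{Su}\le2\sigma^2$, and
\[
(\tau-\|\mb A'\mb z\|^2)_+\le(\tau-\|\mb A^*\mb z\|^2)_+-\min\big\{(\tau-\|\mb A^*\mb z\|^2)_+,(\mb u^\top\mb z)^2\big\}+(\mb a^\top\mb z)^2 .
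\]
Put $\kappa'=\beta_{R+1}+2\sigma^2$. Since $\mb a\perp\mc W$, Eq.(\ref{eq:moments}) gives $\E(\mb a^\top\mb z)^2\le\kappa'\|\mb a\|^2$. From $F(\mb A')\ge F(\mb A^*)$ we obtain
\[
\sum_{j<k}\pi_{jk}G_{jk}(\mb u)\le2\sigma^2+\kappa'\|\mb a\|^2-\gamma h(\|\mb a\|^2).
\]
Let $t_0=1/(1-\zeta^2)$. By Eq.(\ref{eq:h}) and $\kappa'\le\gamma\zeta^2$, the function $\kappa't-\gamma h(t)$ is nonincreasing for $t\ge t_0$. On $[0,t_0]$ it is at most $\kappa't_0$. The right-hand side is thus at most $2\sigma^2+\kappa't_0\le\kappa t_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:means}}
\begin{proof}
Fix a pair of classes, and drop the subscript $jk$ from $\bs\mu,d,m,\ell,\pi,G$ and $\E$. Write $\mb z=\bs\mu+\bs\nu$, where $\bs\nu$ is centered with covariance $\bs\Sigma_j+\bs\Sigma_k$. Choose $c\in[0,1]$ with $c^2(\mb u^\top\bs\mu)^2=m$, and let $\mb A_c$ be $\mb A^*$ with the row $c\mb u^\top$ appended. Then $\|\mb A_c\bs\mu\|^2=d+m$.

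By Ky Fan's maximum principle, $\sum_i\mb v_i^\top\bs\Sigma_l\mb v_i\le\sigma_R^2$ for every class $l$. Using $\lambda_i\le1+(\lambda_i-1)_+$ and Lemma~\ref{lem:spec}, we get
\begin{equation}\label{eq:noise}
\E\|\mb A_c\bs\nu\|^2\le2\sigma_R^2+2\sigma^2\tau/\gamma+2\sigma^2\le\zeta^2\tau .
\end{equation}
Put $Y=c^2(\mb u^\top\mb z)^2$. The integrand of $G$ is nonnegative, and it is at least
\begin{equation}\label{eq:integrand}
\min\{\tau-\|\mb A^*\mb z\|^2,Y\}=Y-(\|\mb A_c\mb z\|^2-\tau)_+ .
\end{equation}

(i) Let $X=\langle\mb A_c\bs\mu,\mb A_c\bs\nu\rangle$. Since $d+m\le\ell\le\tau$, we have $(\|\mb A_c\mb z\|^2-\tau)_+\le2X_++\|\mb A_c\bs\nu\|^2$. As $X$ is centered, $2\E X_+=\E|X|\le\zeta\sqrt{\ell\tau}$ by Eq.(\ref{eq:noise}). Also $\E Y\ge m$. With $\tau\le4\ell$, this gives $G\ge m-(2\zeta+4\zeta^2)\ell$. Lemma~\ref{lem:exchange} now yields
\[
(1-\zeta^2)m\le\kappa/\pi+(2\zeta+4\zeta^2)\ell,
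\]
and the claim follows from $m\le\ell$.

(ii) Let the pair belong to $\mc P$, and let $E$ be the event $\|\mb A_c\bs\nu\|\le\sqrt\tau/2$. By Eq.(\ref{eq:noise}), its complement $E^c$ has probability at most $4\zeta^2$. On $E$ we have $\|\mb A_c\mb z\|^2\le\tau$, so Eq.(\ref{eq:integrand}) gives $G\ge\E[Y1_E]$. The variable $X'=c\mb u^\top\bs\nu$ is centered with variance at most $2\sigma^2$. Hence $|\E[X'1_E]|=|\E[X'1_{E^c}]|\le2\sqrt2\,\sigma\zeta$. Expanding the square in $Y$ gives
\[
G\ge(1-4\zeta^2)m-4\sqrt2\,\zeta\sigma\sqrt m\ge(1-\zeta-4\zeta^2)m-2\zeta\kappa,
\]
where we used $4\sqrt2\,\sigma\sqrt m\le m+8\sigma^2\le m+2\kappa$.

Let $\bar m=\sum_{\mc P}\pi_{jk}m_{jk}$. Summing over $\mc P$, with $\sum_{\mc P}\pi_{jk}\le1$, and applying Lemma~\ref{lem:exchange}, we get
\[
(1-\zeta-4\zeta^2)\,\bar m\le\frac{(1+2\zeta)\kappa}{1-\zeta^2}.
\]
The claim follows from $(1-\zeta-4\zeta^2)(1-\zeta^2)\ge1-\zeta-5\zeta^2\ge(1-3\zeta)(1+2\zeta)$.
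\end{proof}

\subsection{Proof of Lemma~\ref{lem:scatter}}
\begin{proof}
Let $x_l=\mb u^\top(\bs\mu_l-\bar{\bs\mu})$. By Eq.(\ref{eq:B}) and the Cauchy--Schwarz inequality,
\[
\mb u^\top\mb{Bu}\ge\frac2Z(p_jx_j^2+p_kx_k^2)\ge\frac2Z\,\frac{p_jp_k}{p_j+p_k}(x_j-x_k)^2=\pi^*_{jk}(\mb u^\top\bs\mu_{jk})^2 .
\]
For the second claim, we may assume $\beta_{K-1}>0$. The map $\mb u\mapsto(x_l)$ is then a bijection from the range of $\mb B$ onto $\{x:\sum_lp_lx_l=0\}$, since it is injective and both spaces have dimension $K-1$. Choose $\mb u$ in this range with $x_j=p_k/(p_j+p_k)$, $x_k=-p_j/(p_j+p_k)$ and all other $x_l=0$. Then $\mb u^\top\bs\mu_{jk}=1$, and
\[
\pi^*_{jk}=\mb u^\top\mb{Bu}\ge\beta_{K-1}\|\mb u\|^2\ge\beta_{K-1}/\|\bs\mu_{jk}\|^2 .\qedhere
\]
\end{proof}

\subsection{Combining the Lemmas}\label{sec:combine}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from $h(\bar\lambda)\le\Omega(\mb A^*)$ and Lemma~\ref{lem:spec}.

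The lower bounds on $d_{jk}$ are trivial if $\zeta\ge1/4$, so assume $\zeta<1/4$. Let $\mb P$ be the orthogonal projection onto $\ker\mb A^*$. Lemma~\ref{lem:spec} gives $\lambda_R\ge1-\zeta^2/2$, and hence
\begin{equation}\label{eq:split}
d_{jk}+\|\mb P\bs\mu_{jk}\|^2\ge(1-\zeta^2/2)\|\bs\mu_{jk}\|^2 .
\end{equation}
If $\mb P\bs\mu_{jk}=0$, both lower bounds follow. Otherwise, let $\mb u=\mb P\bs\mu_{jk}/\|\mb P\bs\mu_{jk}\|$, so that $(\mb u^\top\bs\mu_{jk})^2=\|\mb P\bs\mu_{jk}\|^2$.

For (b), put $m=(1-\zeta^2/2)\ell_{jk}-d_{jk}$. There is nothing to prove if $m\le0$. Otherwise, Eq.(\ref{eq:split}) gives $0<m\le(\mb u^\top\bs\mu_{jk})^2$, and clearly $d_{jk}+m\le\ell_{jk}$. If $\tau\le4\ell_{jk}$, apply Lemma~\ref{lem:means}(i). If $\tau>4\ell_{jk}$, apply Lemma~\ref{lem:means}(ii) to this single pair. In both cases $m\le\kappa/\pi_{jk}+\frac{13}4\zeta\ell_{jk}$. Since $\frac{13}4\zeta+\zeta^2/2\le4\zeta$, we obtain
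\[
d_{jk}\ge(1-4\zeta)\ell_{jk}-\kappa/\pi_{jk}\ge(1-s-4\zeta)\ell_{jk}.
\]
Together with (a) and $\ell_{jk}\ge\min(\tau,\Delta^2)$, this proves Eq.(\ref{eq:main}).

For (c), note that $\mb M+\mb{uu}^\top\preceq\bar\lambda\mb I$. So every class pair $\{i,l\}$ satisfies $d_{il}+(\mb u^\top\bs\mu_{il})^2\le\bar\lambda B_0^2\le\tau/4$. Lemma~\ref{lem:means}(ii), applied to all pairs, gives $(1-3\zeta)\mb u^\top\mb{Bu}\le\kappa$. By Lemma~\ref{lem:scatter},
\[
\|\mb P\bs\mu_{jk}\|^2\le\kappa/\pi^*_{jk}+3\zeta\|\bs\mu_{jk}\|^2 .
\]
Substituting into Eq.(\ref{eq:split}) gives the bound on $d_{jk}$, and the bound on $\eta$ follows as before. Finally, if $\gamma\ge2\beta_1+4\sigma^2$, then $1-1/\bar\lambda\le h'(\bar\lambda)\le1/2$, so $\bar\lambda\le2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:old}]
Use $\sqrt{B_0^2+x}-B_0\le x/(2B_0)$ and $\sum_i\lambda_i\ge(K-1)\lambda_{K-1}$ in Eq.(\ref{eq:old}). This gives $\xi_2\le\beta_{K-1}/(16(K-1)B_0)$. Since $\beta_{K-1}\le B_0^2/(K-1)$,
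\[
\sigma^2\le\sigma_R^2\le\xi_2^2\le\frac{\beta_{K-1}}{256(K-1)^3}\le\frac{B_0^2}{256}.
\]
Here $\kappa=4\sigma^2$, so Lemma~\ref{lem:scatter} gives $s_*\le1/(64(K-1)^3)$. Also $\zeta^2\le\frac1{64}(\frac18+\frac13)<\frac1{100}$ and $\gamma\ge2\beta_1+4\sigma^2$. Theorem~\ref{thm:main}(c) therefore applies with $1-s_*-4\zeta>1/2$. The last inequality is Eq.(\ref{eq:psi}).
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}

\subsection{Proof Sketch}
We need to identify the global minimizers of a nonconvex objective. To do so, we guess the set $\mc P$ of class pairs on which the hinge is active, and replace the hinge by the corresponding linear lower bound. Define
\[
\mb B_{\mc P}=\sum_{\{j,k\}\in\mc P}\pi_{jk}\bs\mu_{jk}\bs\mu_{jk}^\top,\qquad
\mb H=\mb B_{\mc P}+\sum_{\{j,k\}\in\mc P}\pi_{jk}(\bs\Sigma_j+\bs\Sigma_k)-\mb S .
\]
Let $\theta_1\ge\dots\ge\theta_D$ be the eigenvalues of $\mb H$, with orthonormal eigenvectors $\mb w_1,\dots,\mb w_D$. The next lemma certifies a correct guess. We then apply it to each example.

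\begin{lemma}\label{lem:cert}
Suppose that $R=D$ or $\theta_R>\theta_{R+1}$, and that there are $t_i>0$ with $\gamma h'(t_i)=\theta_i$ for $i\le R$. Let $\mb M_0=\sum_{i\le R}t_i\mb w_i\mb w_i^\top$. Suppose that, almost surely, $\mb z^\top\mb M_0\mb z\le\tau$ for class pairs in $\mc P$ and $\mb z^\top\mb M_0\mb z\ge\tau$ for the other class pairs. Then every global minimizer satisfies $\mb A^{*\top}\mb A^*=\mb M_0$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:cert}}
\begin{proof}
We use Fan's inequality~\cite[Theorem~1.2.1]{borwein}. For symmetric $\mb X$ and $\mb Y$, it states that $\tr(\mb{XY})$ is at most the inner product of their decreasingly ordered eigenvalues. Equality holds if and only if one orthonormal basis diagonalizes both matrices in that order.

Bound the hinge below by $\tau-\|\mb A^*\mb z\|^2$ on $\mc P$ and by $0$ elsewhere. With $c_0=\tau\sum_{\mc P}\pi_{jk}$ and $\mb M=\mb A^{*\top}\mb A^*$,
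\[
F(\mb A^*)\ge c_0-\tr(\mb{HM})+\gamma\Omega(\mb A^*)\ge c_0+\sum_{i\le R}\big(\gamma h(\lambda_i)-\theta_i\lambda_i\big)\ge c_0+\sum_{i\le R}\big(\gamma h(t_i)-\theta_it_i\big).
\]
By assumption, any $\mb A$ with $\mb A^\top\mb A=\mb M_0$ attains the last value. So all three inequalities are equalities. Strict convexity gives $\lambda_i=t_i$. The equality case of Fan's inequality gives $\mb M=\sum_{i\le R}t_i\mb w_i'\mb w_i'^\top$ for some ordered eigenbasis $(\mb w_i')$ of $\mb H$. This sum does not depend on the basis, because $t_i$ is a function of $\theta_i$ and no eigenspace is split at index $R$.
\end{proof}

Below, $\mb e_1,\mb e_2,\dots$ are orthonormal and $t=\psi(\omega)>1$. We use the fact that $(h')^{-1}$ is defined and smooth near $0$ and near $h'(t)$.

\subsection{Proof of Parts (a) and (c)}
\begin{proof}
Take four noiseless classes with probabilities $(\frac12-\delta,\frac12-\delta,\delta,\delta)$ and means
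\[
\bs\mu_{1},\bs\mu_2=\pm\tfrac{\sqrt C}2\mb e_1,\qquad\bs\mu_{3},\bs\mu_4=\pm\tfrac12\mb e_2+\tfrac1{\sqrt2}\mb e_3 .
\]
The squared distances are $C$, $1$ and $(C+3)/4$, so $\Delta=1$ and $B_0^2=C$. Let $D=3$, $\gamma=C/h'(t)$ and $\tau=5tC$, and let $\mc P$ contain all pairs. Then
\[
\mb H=\mb B=Z^{-1}\diag\big((1-2\delta)C/2,\ \delta,\ 2\delta(1-2\delta)\big),
\]
which tends to $C\mb e_1\mb e_1^\top$ as $\delta\to0$.

For (a), take $R=3$. Then $\kappa=\zeta=0$ and $\mb M_0\to\diag(t,1,1)$, so Lemma~\ref{lem:cert} applies for small $\delta$. Hence $\Omega(\mb A^*)\to h(t)=\omega$ and $\eta\to Ct$.

For (c)(i), take $R=2$. For small $\delta$, the smallest eigenvalue of $\mb H$ is simple with eigenvector $\mb e_2$. Lemma~\ref{lem:cert} gives $d_{34}=0$ and $\bar\lambda\to t$, so the large-margin condition holds. Moreover, $\kappa=\beta_3=\delta/Z=\pi^*_{34}=\min_{j\ne k}\pi^*_{jk}$. So $s_*=1$ and $\zeta\to0$.

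For (c)(ii), use the same classes with $D=4$, $R=3$ and $\tau<1$. The matrix with rows $\mb e_1$, $\mb e_3$ and $\sqrt\tau\,\mb e_2+\sqrt{1-\tau}\,\mb e_4$ has $F=0$, so it is a global minimizer. It has $\Omega=s=\zeta=0$ and $\eta=C/\tau$.

For (c)(iii), take three equally likely classes whose means form a unit equilateral triangle in the span of $\mb e_1,\mb e_2$, with $\bs\mu_{12}=\mb e_1$. Give each class its own block of $n$ further coordinates, so that $D=3n+2$. The noise of a class has independent uniform $\pm\sigma$ entries along $\mb e_1$ and on its block, and is zero elsewhere. Let $\sigma^2=1/n$, $R=D-1$, $\tau=\gamma=1$ and $\mc P=\emptyset$. Then
\[
\mb H=-\mb S=-\sigma^2\diag(2,0,\tfrac23,\dots,\tfrac23).
\]
So $\mb M_0\mb e_1=0$, and the other eigenvalues of $\mb M_0$ tend to $1$. Every dissimilar pair has $\mb z^\top\mb M_0\mb z\ge(1-o(1))\,2n\sigma^2>\tau$ for large $n$. Lemma~\ref{lem:cert} gives $d_{12}=0$, while $s=12/n$ and $\zeta^2=4(n+1)/n+4/n\to4$.
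\end{proof}

\subsection{Proof of Part (b)}
\begin{proof}
The construction uses two kinds of noise. One class supplies almost all similar pairs, and its noise makes the direction $\mb e_2$ costly. Many smaller classes supply almost all dissimilar pairs, and their noise makes every other direction useful. All limits are as $n\to\infty$, and $n$ is taken large.

\paragraph{Construction}
Let $K=D=4n+5$ and $R=D-1$. Fix an orthonormal basis consisting of $\mb e_1,\mb e_2,\mb e_3,\mb f_1,\dots,\mb f_n$ and $3n+2$ \textit{spare} vectors. Put $\alpha=n^{-1/4}$, $\delta=n^{-2}$ and $\mb y=\sqrt r\,\mb e_2+\sqrt{1-r}\,\mb e_3$, where $r\in[0,1]$ is chosen below. The classes are as follows.
\begin{itemize}[leftmargin=*]
\item There are $4n$ \textit{bulk} classes with means $\pm\mb e_1\pm\mb f_i$, each of probability $(1-4\delta)(1-\alpha)/(4n)$. Their noise has independent uniform $\pm\sigma$ entries in all coordinates except $\mb e_2$, where it is zero.
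\item There is one \textit{head} class with mean $\mb e_3$, probability $(1-4\delta)\alpha$ and noise uniform on $\{\pm\sigma\mb e_2\}$.
\item There are four noiseless \textit{rare} classes of probability $\delta$ each. Two have means $\pm\frac{\sqrt C}2\mb e_1$. The other two, the \textit{twins}, have means $5\mb e_1\pm\mb y/2$.
\end{itemize}
Since $C\ge400$, we have $B_0^2=C$, and $\Delta=1$ is attained by the twins. A pair without a rare class has $\|\bs\mu_{jk}\|^2\le8$. A pair with a rare class, other than the twin pair, has $|\mb e_1^\top\bs\mu_{jk}|\ge4$. Also $Z\to1$.

Let $\gamma=2/h'(t)$. We treat the two claims together.
\begin{itemize}[leftmargin=*]
\item For the claim about $s$, let $\tau=12t$ and $\pi^\circ=2\delta^2/Z$. Let $\mc P$ consist of the twin pair and all pairs without a rare class.
\item For the claim about $s_*$, let $\tau=5tC$ and $\pi^\circ=\delta/Z$. Let $\mc P$ consist of all pairs.
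\end{itemize}
Thus $\pi^\circ$ is the value of $\pi_{jk}$, respectively $\pi^*_{jk}$, on the twin pair, and no pair has a smaller value. Set $\sigma^2=s_0\pi^\circ/4=O(n^{-2})$. Then $s=s_0$, respectively $s_*=s_0$. Every noise vector has squared norm at most $D\sigma^2\to0$, so $\zeta\to0$.

\paragraph{The discarded direction}
We have
\[
\mb H=\mb B_{\mc P}+c_1\sigma^2(\mb I-\mb e_2\mb e_2^\top)-c_2\sigma^2\mb e_2\mb e_2^\top
\]
for numbers $c_1,c_2\le2$ that do not depend on $r$. A dissimilar pair consists of two bulk classes with probability tending to $1$. A similar pair comes from the head class with probability tending to $1$, because $n\alpha^2\to\infty$. Hence $c_1,c_2\to2$. Choose
\[
r=\min\{1,\ (1-1/n)\,s_0(c_1+c_2)/4\},
\]
so that $r\to\min(1,s_0)$.

In both cases $\mb e_2^\top\mb B_{\mc P}\mb e_2=r\pi^\circ$. In the first case only the twin pair contributes, and in the second case this follows from Eq.(\ref{eq:B}). Therefore
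\[
\mb e_2^\top\mb H\mb e_2=(4r/s_0-c_2)\sigma^2<c_1\sigma^2 .
\]
Every unit vector $\mb v\perp\mb e_2$ has $\mb v^\top\mb{Hv}\ge c_1\sigma^2$. The Courant--Fischer theorem gives $\theta_{D-1}\ge c_1\sigma^2>\theta_D$.

The pairs without a rare class contribute
\[
\mb B'=\frac{2(1-4\delta)^2(1-\alpha)}Z\Big(\mb e_1\mb e_1^\top+\alpha\,\mb e_3\mb e_3^\top+\frac1n\sum_{i=1}^n\mb f_i\mb f_i^\top\Big)
\]
to $\mb B_{\mc P}$. The remainder $\mb B_{\mc P}-\mb B'$ is positive semidefinite with trace $O(\delta)$. Now $\mb w_D^\top\mb B'\mb w_D\le\theta_D+c_2\sigma^2\le4\sigma^2$. So the projection of $\mb w_D$ onto the span of $\mb e_1,\mb e_3,\mb f_1,\dots,\mb f_n$ has squared norm $O(n\sigma^2)\to0$. The spare vectors are eigenvectors of $\mb H$ with eigenvalue $c_1\sigma^2$, so they are orthogonal to $\mb w_D$. It follows that $|\mb e_2^\top\mb w_D|\to1$.

\paragraph{The minimizer}
The formulas for $\mb H$ and $\mb B'$ give $\|\mb H-2\mb e_1\mb e_1^\top\|_F\to0$. Hence $\theta_1\to2$, $|\mb e_1^\top\mb w_1|\to1$ and $\sum_{i\ge2}\theta_i^2=\|\mb H\|_F^2-\theta_1^2\to0$. The numbers $t_i$ of Lemma~\ref{lem:cert} therefore exist, with $t_1\to t$ and $t_i=1+O(|\theta_i|)$ uniformly for $2\le i\le R$. Since $h(1+x)=O(x^2)$ as $x\to0$,
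\begin{equation}\label{eq:limit}
\sum_{i\le R}h(t_i)\to\omega,\qquad\big\|\mb M_0-\big(\mb I+(t-1)\mb e_1\mb e_1^\top-\mb e_2\mb e_2^\top\big)\big\|_{op}\to0 .
\end{equation}
In the first case, $\mb z^\top\mb M_0\mb z\le8t+o(1)$ on $\mc P$ and $\mb z^\top\mb M_0\mb z\ge16t-o(1)$ off $\mc P$. In the second case, $\mb z^\top\mb M_0\mb z\le tC+o(1)$ for all pairs, and $\tau\ge4t_1B_0^2$. These estimates are uniform over the support of $\mb z$. So Lemma~\ref{lem:cert} applies in both cases.

By Eq.(\ref{eq:limit}), $\Omega(\mb A^*)\to\omega$ and $\max d_{jk}\to tC$. If $s_0<1$, the distance between the twins tends to $1-s_0$, while all other distances are at least $2-o(1)$. Hence $\eta\to tC/(1-s_0)$.

If $s_0>1$, then $r=1$ and $\mb y=\mb e_2$ for large $n$. The reflection $\mb e_2\mapsto-\mb e_2$ swaps the twins and preserves $\mb H$. So $\mb e_2$ is an eigenvector of $\mb H$, and its eigenvalue is below $c_1\sigma^2$. Thus $\mb w_D=\pm\mb e_2$, and the distance between the twins is exactly zero.
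\end{proof}

\section{Proof of Theorem~\ref{thm:cvx}}
\begin{proof}
Let $t_+$ and $t_-$ be the largest and smallest eigenvalues of $\mb M^*$. We perturb them as in Lemma~\ref{lem:spec}. Raising $t_-$ does not increase the hinge term, so $2\sigma^2+\gamma\widehat h'(t_-)\ge0$. Since $-2\sigma^2/\gamma>\widehat h'(0)$, this gives $t_-\ge\varphi(-2\sigma^2/\gamma)>0$. Lowering $t_+$ does not increase the first term, so Eq.(\ref{eq:moments}) gives $\gamma\widehat h'(t_+)\le\beta_1+2\sigma^2\le B_0^2+2\sigma^2$. Also $\widehat h(t_+)+(D-1)\min\widehat h\le\tr\,\widehat h(\mb M^*)$. Both claims now follow from $\eta\le Ct_+/t_-$.
\end{proof}

\section{Two Corrections to the Earlier Bound}\label{sec:counter}
Take $D=3$, $R=2$ and three classes with probabilities $(\frac12,\frac14,\frac14)$. Their means are $\bs\mu_1=\frac{\sqrt3}2\mb e_1$ and $\bs\mu_2,\bs\mu_3=\pm\frac12\mb e_2$, so $C=B_0=1$. Only the first class has noise. We have $\pi_{12}=\pi_{13}=\frac25$, $\pi_{23}=\frac15$ and $q_1=\frac23$. With $\mc P$ containing all pairs,
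\[
\mb H=\diag(\tfrac35,\tfrac25,0)-\tfrac8{15}\bs\Sigma_1 .
\]
In both examples below, the noise is bounded and $\frac35=\theta_1\ge\theta_2\ge0>\theta_3$. For $\gamma\ge2$, Eq.(\ref{eq:h}) gives $t_1,t_2\in[1,2]$. So Lemma~\ref{lem:cert} applies for all $\gamma\ge2$ and all $\tau\ge2\max\|\mb z\|^2$, and $\mb A^*$ has full rank. The right-hand side of Eq.(\ref{eq:old}) is at least $(\sqrt{16/15}-1)/4>1/200$. Fix any $0<\xi\le1/200$.

\paragraph{A first moment does not suffice}
Let the noise equal $\pm\mb e_2/\xi$ with probability $\xi^2/2$ each, and zero otherwise. Its mean norm is $\xi$ and its covariance is $\mb e_2\mb e_2^\top$. Then $\mb H=\diag(\frac35,-\frac2{15},0)$, so $\mb A^*\mb e_2=0$. Hence $\eta=\infty$ for all large $\gamma$ and $\tau$, although Eq.(\ref{eq:old}) holds and $\Omega(\mb A^*)\to0$ as $\gamma\to\infty$.

\paragraph{A noise-dependent factor is needed}
Let the noise be uniform on $\{\pm\xi(\mb e_2+\mb e_3)/\sqrt2\}$, so that $\xi_2=\xi$. The eigenvector $\mb w_3$ lies in the span of $\mb e_2,\mb e_3$ and does not depend on $\gamma$. Since $H_{23}\ne0$, the number $x=(\mb e_2^\top\mb w_3)^2$ lies in $(0,1)$. So the row space of $\mb A^*$ does not contain $\bs\mu_{23}$, contrary to Lemma~1 of~\cite{source}. As $\gamma\to\infty$, we have $\mb A^{*\top}\mb A^*\to\mb I-\mb w_3\mb w_3^\top$, and therefore
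\[
\eta\to\frac{1-x/4}{1-x}>1,\qquad\text{whereas}\qquad Cg(\Omega_{vnd}(\mb A^*))\to1 .
\]

\end{document}
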